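# The Supervised Predictive Factor: A Short Proof of Its Asymptotic Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Li, Tong, and Zhou (2024) forecast with a single factor, estimated by maximum likelihood under zero restrictions on the loadings of the target. Their main theorem gives two limiting distributions and an expansion of the mean squared forecast error. We give a short, self-contained proof of all three parts, correcting two constants in the printed statement. The setting has pervasive factors with no dominant date, a nonzero slope, independent errors with bounded fourth moments, variances in a compact interval, and $N/T\to\kappa\in[0,\infty)$. One matrix identity, used twice, ties the estimator to least squares on the true factors. No preliminary consistency argument and no result from large-dimensional factor analysis is needed.

**Key Words:** Factor model, Maximum likelihood, Supervised dimension reduction, Forecast error

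**JEL:** C13; C38; C53.

## 1 Introduction

Forecasters often have so many predictors that they must compress them into a few factors. Jiang, Li, Tong, and Zhou (2024), hereafter JLTZ, observe that one factor suffices when the target is linear in the latent factors. Their supervised EM (SEM) method estimates it from the joint Gaussian likelihood of the target and the predictors. Their main result, Theorem 1, describes the estimated slope, the estimated factor and the mean squared forecast error (MSFE). The difficulty is that the estimator weights each predictor by an estimated variance, and the number of these variances diverges.

In this paper, we prove that theorem from first principles. The zero restrictions only select a rotation, so they can be dropped. The first-order condition for the loadings then bounds their distance from the least squares loadings on the true factors. Inserting this bound into the first-order condition for the variances shows that the Euclidean error $d$ of the variance estimates satisfies
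$$d\le O_p(\sqrt{N/T})+O_p(N^{-1/2})\,d .$$
Consistency and the rate follow together. A second use of the same bound gives the expansions.

We keep the moment conditions and the whole range of $N/T$ in JLTZ, and we do not need their distinct-eigenvalue condition. The MSFE expansion is proved for the actual expectation. The printed statement does need repair: it omits a factor $\sigma_\varepsilon^2$ in one variance and the cost $\sigma_\varepsilon^2/T$ of estimating the intercept. It also leaves some regularity conditions implicit, such as pervasiveness of the factors. Remarks 1 and 2 give the details.

Our paper is closest to the likelihood theory of Bai and Li (2012, 2016), on which JLTZ build, and to two simplifications of factor asymptotics. Bai and Ng (2020) shorten the theory of principal components by bounding whole matrices. Barigozzi (2024) treats likelihood estimates of loadings by comparing them with principal components and with infeasible least squares. We borrow both the matrix bounds and the least squares benchmark.

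Several other ingredients are classical. The likelihood equations and their eigenvalue solution are in Lawley and Maxwell (1971) and, for spherical errors, Tipping and Bishop (1999). Reading those equations as a fixed-point problem is also old; Peeters (2026) discusses it in high dimension. Extracting a rotation matrix from an eigenvector equation follows Bai (2003) and Bai and Li (2012). The split of the forecast error into terms of order $1/T$ and $1/N$ appears, for principal components, in Bai and Ng (2006). Our contribution is the short route through these ingredients.

Section 2 states the results and compares the arguments. Section 3 concludes. The appendices contain the proofs.

## 2 Prediction with the SEM Factor

In this section, we define the estimator, remove its restrictions and state its asymptotic properties. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\succeq$ is the positive semidefinite order.

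### 2.1 The model

For $t=1,\dots,T+1$, let
$$y_t=\alpha+\beta g_t+\varepsilon_t,\qquad X_t=\nu+\Lambda f_t+e_t,\qquad f_t=(g_t,h_t')',$$
where $X_t\in\mathbb R^N$, $f_t\in\mathbb R^r$, and $r$ is fixed and known. Stacking the target above the predictors gives
$$Z_t=\mu+Bf_t+U_t .$$
We index coordinates by $i=0,\dots,N$, with $0$ for the target. The rows of $B$ are $b_i'$, so $b_0=\beta\ell_1$ with $\ell_1=(1,0,\dots,0)'$. We write
$$\operatorname{Var}(U_t)=\Omega=\operatorname{diag}(\omega_0,\dots,\omega_N)=\operatorname{diag}(\sigma_\varepsilon^2,\Omega_e).$$
Bars denote averages over $t\le T$. Let $F=(f_1,\dots,f_T)'$ and $S=T^{-1}\sum_{t\le T}(Z_t-\bar Z)(Z_t-\bar Z)'$.

The SEM estimator $(\hat B,\hat\Omega)$ is any measurable minimizer of
$$L(B,\Omega)=\ln|\Sigma|+\operatorname{tr}(S\Sigma^{-1}),\qquad \Sigma=BB'+\Omega,$$
subject to $\hat b_0=\hat\beta\ell_1$ and to $\hat\Omega$ being diagonal with entries in $[C^{-1},C]$. A minimizer exists because $L\to\infty$ as $\|B\|\to\infty$. As in Section 2.4 of JLTZ, the theory concerns this likelihood estimator, not the EM iterations used to compute it. The sign of the first column is fixed by $\hat\beta\beta\ge0$.

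With $J=I_r+\hat\Lambda'\hat\Omega_e^{-1}\hat\Lambda$, the weight, the factor and the forecast are
$$w=\hat\Omega_e^{-1}\hat\Lambda J^{-1}\ell_1,\qquad \hat g=w'(X_{T+1}-\bar X),\qquad \hat y_{T+1}=\bar y+\hat\beta\hat g .$$

### 2.2 Removing the zero restrictions

The criterion depends on $B$ only through $BB'$, and every vector can be turned into a multiple of $\ell_1$ by an orthogonal matrix. Hence the zero restrictions exclude no value of $L$. Moreover,
$$|\hat\beta|=\|\hat b_0\|,\qquad \gamma:=\hat\beta w=\hat\Omega_e^{-1}\hat\Lambda J^{-1}\hat b_0, \tag{1}$$
and an orthogonal rotation of $\hat B$ cancels from both right-hand sides. This proves the following.

**Proposition 1.** *For every orthogonal $Q$, the pair $(\hat BQ,\hat\Omega)$ minimizes $L$ without the zero restrictions and gives the same values in (1).*

### 2.3 Asymptotic properties

We use the first two identification conditions of JLTZ.

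**IC1.** $\sum_{t\le T}f_t=0$.

**IC2.** $F'F/T=I_r$.

**Assumption A.** The factors are nonrandom, $f_{T+1}$ is bounded, and $\max_{t\le T}\|f_t\|^2/T\to0$.

**Assumption B.** The errors are mutually independent, identically distributed over time and centered, with fourth moments at most $C$. The law of $\varepsilon_t$ is fixed.

**Assumption C.** The loadings are nonrandom, $\|b_i\|\le C$, and $\beta\ne0$ is fixed. The smallest eigenvalue of $\Pi_N=\Lambda'\Omega_e^{-1}\Lambda/N$ is bounded away from zero for large $N$.

**Assumption D.** The variances $\omega_i$ lie in the interval $[C^{-1},C]$ in which they are estimated.

The accuracy of the forecast is measured by $\mathrm{MSFE}=\mathbb E(y_{T+1}-\hat y_{T+1})^2$.

**Theorem 1.** *Suppose that IC1, IC2 and Assumptions A–D hold, and that $N,T\to\infty$ with $N/T\to\kappa\in[0,\infty)$. Then:*

*(i)* $\sqrt T(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\sigma_\varepsilon^2)$.

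*(ii)* $\sqrt{N/v}\,(\hat g-g_{T+1})\xrightarrow{d}\mathcal N(0,1)$, *where*
$$v=\ell_1'\Pi_N^{-1}\ell_1+\kappa\,\frac{\sigma_\varepsilon^2}{\beta^2}\,h_{T+1}'h_{T+1}.$$

*(iii) The forecast satisfies*
$$\mathrm{MSFE}=\sigma_\varepsilon^2+\frac{\sigma_\varepsilon^2}{T}+\frac{\sigma_\varepsilon^2}{T}f_{T+1}'f_{T+1}+b_0'(\Lambda'\Omega_e^{-1}\Lambda)^{-1}b_0+o\Big(\frac1N+\frac1T\Big).$$
*If the forecast uses the true $\alpha$ in place of $\bar y$, the same expansion holds without its second term.*

**Remark 1 (the two constants).** JLTZ print $\kappa/\beta^2$ where (ii) has $\kappa\sigma_\varepsilon^2/\beta^2$. The two variances agree only if $\sigma_\varepsilon^2=1$ or this term vanishes. Their MSFE formula is exactly the known-intercept case of (iii). For the forecast with $\bar y$, it is valid only when $\kappa=0$.

JLTZ also write $w'X_{T+1}$ for the factor, which presupposes centered predictors. If $\nu=0$ and $\bar X$ is not subtracted, one negligible term drops out of (14) below and the proof is otherwise unchanged.

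**Remark 2 (the implicit conditions).** JLTZ divide by $\beta$, so it must be nonzero. Mutual independence, the bounds on the true variances and the lower bound on $\Pi_N$ are part of Assumptions B and C of Bai and Li (2012).

The lower bound cannot simply be omitted. If $\Psi$ holds the last $r-1$ columns of $\Lambda$, then $\hat g$ depends on $h_{T+1}$ only through $w'\Psi h_{T+1}$, and $\|w\|^2\le C$. When $\|\Psi\|=o(N^{-1/2})$, the limit law therefore cannot involve $h_{T+1}$.

The condition on $\max_t\|f_t\|$ is automatic when the factors are standardized terms of one fixed sequence whose sample mean converges and whose sample covariance has a positive definite limit. We use it only for a central limit theorem. Without it, (i) can fail: for $r=1$ and $g_1=-g_2=\sqrt{T/2}$, expansion (13) below gives the limit $(\varepsilon_1-\varepsilon_2)/\sqrt2$.

Theorem 1 rests on a comparison with the infeasible least squares loadings $\tilde B=T^{-1}\sum_{t\le T}Z_tf_t'$.

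**Proposition 2.** *Under the conditions of Theorem 1, there is a random orthogonal matrix $Q$ such that*
$$\|\hat\Omega-\Omega\|=O_p(\sqrt{N/T}),\qquad \|\hat BQ-\tilde B\|=O_p(T^{-1/2}),\qquad \|Q'\hat b_0-\tilde b_0\|=O_p((NT)^{-1/2}).$$

### 2.4 Comparison with existing arguments

The September 2024 text of JLTZ does not print a proof of Theorem 1, and we have seen only the abstract of its January 2026 revision. We therefore compare with the route they name, that of Bai and Li.

Bai and Li (2012) first prove average consistency in a growing parameter space. This includes showing that a rotation error vanishes, by arguments that vary with the identification scheme. It also requires a bound on $(\hat\Lambda'\hat\Omega_e^{-1}\hat\Lambda/N)^{-1}$, which they call "extremely demanding" unless the normalization supplies it. Rates and asymptotic representations come afterwards, with proofs in a supplement.

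Here the separate consistency stage disappears. The bound on the inverse follows from $S\succeq\tilde B\tilde B'$, and the rotation is settled by a polar decomposition. Centering at $\tilde B$ also removes every cross product of factors and errors from the likelihood equations.

The shortcut of Barigozzi (2024) bypasses the variance estimates and obtains normality when $\sqrt T/N\to0$. It does not yield Theorem 1, whose weights use those estimates and which allows $T$ to grow arbitrarily faster than $N$. These earlier papers cover cases that we do not, namely $N/T\to\infty$ or correlated errors. Neither case is part of the theorem of JLTZ.

## 3 Conclusions

With pervasive factors, independent errors and $N=O(T)$, the asymptotic theory of SEM follows directly from the likelihood equations. Errors in the estimated variances feed back into themselves with a coefficient of order $N^{-1/2}$, so their rate can be read off without first proving consistency. The same bounds control the expected squared forecast error under fourth moments.

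## Appendix A: Two Elementary Lemmas

Put $\delta=\sqrt{N/T}$, which is bounded, and $|Y|_p=(\mathbb E\|Y\|^p)^{1/p}$. The symbol $\lesssim$ hides a nonrandom constant independent of $N$, $T$ and $i$. We take $N$ large throughout.

Let $u_i\in\mathbb R^T$ be the $i$th error series and $\xi_i=F'u_i/T$. By IC1 and IC2, $\tilde B=B+\Xi$, where $\Xi$ has rows $\xi_i'$. Let $M$ be the projection orthogonal to the constant and the columns of $F$. Split the residual covariance matrix $(u_i'Mu_j/T)_{i,j}$ into its diagonal part $\tilde\Omega=\operatorname{diag}(\tilde\omega_i)$ and its off-diagonal part $R$, whose columns are $R_i$. The least squares decomposition of $S$ is
$$S=\tilde B\tilde B'+\tilde\Omega+R\ \succeq\ \tilde B\tilde B'. \tag{2}$$

**Lemma 1.** *For every $i$ and every nonrandom $a\in\mathbb R^{N+1}$,*
$$|\xi_i|_4+|\bar u_i|_4+|\tilde\omega_i-\omega_i|_2\lesssim T^{-1/2},\qquad |a'\Xi|_4+|a'\bar U|_4+|a'R_i|_4\lesssim\|a\|T^{-1/2}.$$
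*Consequently,*
$$|\Xi|_4+|\bar U|_4+|R_0|_4+|\tilde\Omega-\Omega|_2\lesssim\delta,\qquad |Ra|_4\lesssim\delta\|a\|,\qquad |R|_4\lesssim\delta\sqrt N.$$

*Proof.* For independent centered $z_k$ with fourth moments at most $C$, expanding the fourth power gives
$$\mathbb E\Big(\sum_k c_kz_k\Big)^4\le3C\Big(\sum_kc_k^2\Big)^2. \tag{3}$$
This covers the linear forms $\xi_i$, $\bar u_i$, $a'\Xi$ and $a'\bar U$. Given $u_i$, the variable $a'R_i=T^{-1}\sum_{j\ne i}a_ju_j'Mu_i$ is a linear form whose coefficients have norm at most $\|a\|\|u_i\|/T$. Apply (3) and $\mathbb E\|u_i\|^4\le CT^2$. The bound for $\tilde\omega_i$ follows from
$$\tilde\omega_i-\omega_i=T^{-1}\sum_t(u_{it}^2-\omega_i)-\bar u_i^2-\|\xi_i\|^2.$$
For the consequences, use $|Y|_p^2\le\sum_k|Y_k|_p^2$ for $p\ge2$, where $Y_k$ are the entries of $Y$. ∎

The next lemma collects the classical likelihood equations, allowing variances on the boundary. Put $\hat\Sigma=\hat B\hat B'+\hat\Omega$ and $V=\hat B'\hat\Omega^{-1}\hat B$.

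**Lemma 2.** *Every minimizer of $L$ without the zero restrictions satisfies:*

*(a)* $(S-\hat\Sigma)\hat\Omega^{-1}\hat B=0$.

*(b)* $|\hat\omega_i-\omega_i|\le\big|S_{ii}-\|\hat b_i\|^2-\omega_i\big|$ *for every $i$.*

*(c)* $\hat B\hat B'\preceq S$ *and* $I_r+V\succeq\theta I_r$, *where $\theta$ is the $r$th largest eigenvalue of $S^\circ=\hat\Omega^{-1/2}S\hat\Omega^{-1/2}$.*

*Proof.* The gradient of $L$ in $\Sigma$ is $\Gamma=\hat\Sigma^{-1}(\hat\Sigma-S)\hat\Sigma^{-1}$. Stationarity in $B$ gives $\Gamma\hat B=0$. Hence $\hat\Sigma-S=\hat\Sigma\Gamma\hat\Sigma=\hat\Omega\Gamma\hat\Omega$, and (a) follows.

Moving $\hat\omega_i$ toward $\omega_i$ is feasible, so $\Gamma_{ii}(\omega_i-\hat\omega_i)\ge0$. Since $\hat\omega_i^2\Gamma_{ii}=\hat\omega_i-(S_{ii}-\|\hat b_i\|^2)$, the number $\hat\omega_i$ lies between $S_{ii}-\|\hat b_i\|^2$ and $\omega_i$. This is (b).

Let $P=\hat\Omega^{-1/2}\hat B$. By (a), $S^\circ$ and $I+PP'$ agree on the column space of $P$. So $S^\circ$ has an orthonormal eigenbasis $p_j$, with eigenvalues $\theta_j$, such that
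$$PP'=\sum_{j\in\mathcal I}(\theta_j-1)p_jp_j',$$
where $\mathcal I$ contains at most $r$ indices, all with $\theta_j>1$. In particular $PP'\preceq S^\circ$. Every such index set is feasible and gives
$$L=\ln|\hat\Omega|+\operatorname{tr}S^\circ-\sum_{j\in\mathcal I}(\theta_j-1-\ln\theta_j).$$
The summand is positive and increasing on $(1,\infty)$. If $\theta>1$, the minimizer therefore selects the $r$ largest eigenvalues, and these are the eigenvalues of $I_r+P'P=I_r+V$. If $\theta\le1$, the last claim is trivial. ∎

## Appendix B: Proof of Proposition 2

**Step 1: the identity.** Choose $c>0$ with $\Lambda'\Lambda\succeq4cNI_r$, and define
$$m=\frac1T\sum_{t\le T}\varepsilon_t^2,\qquad \eta=\sum_{i\ge1}(\|\xi_i\|^2+\bar u_i^2),\qquad \mathcal A=\{\eta\le cN\},\qquad \mathcal G=\mathcal A\cap\{m\le2\sigma_\varepsilon^2\}.$$
Since $\mathbb E\eta\lesssim1$ and $m\xrightarrow{p}\sigma_\varepsilon^2$, we have $\mathbb P(\mathcal G)\to1$. By Lemma 2(c) and (2), it is always true that
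$$\|\hat b_0\|^2\le S_{00}=\|\tilde b_0\|^2+\tilde\omega_0\le2\beta^2+2m. \tag{4}$$
On $\mathcal A$, $\|\tilde\Lambda-\Lambda\|\le\sqrt{cN}$, so $\tilde B'\tilde B\succeq\tilde\Lambda'\tilde\Lambda\succeq cNI_r$. Then (2) gives $\theta\ge cN/C$, and Lemma 2(c) gives
$$I_r+V\succeq(cN/C)I_r\quad\text{on }\mathcal A. \tag{5}$$

Work on $\mathcal G$, and let $W=\hat\Omega^{-1}\hat BV^{-1}$ be the score weights of Bartlett (1937). Then $\hat B'W=I_r$ and $W'W\preceq CV^{-1}$. Thus
$$\|W\|\lesssim N^{-1/2},\qquad\|\tilde B\|\lesssim N^{1/2},\qquad\|\tilde b_0\|\lesssim1. \tag{6}$$
Put $H=\tilde B'W$ and $\Delta=R+\tilde\Omega-\hat\Omega$. Lemma 2(a) says that $\hat B=(S-\hat\Omega)W$. Substituting (2), and then multiplying by $W'$, we obtain
$$\boxed{\ \hat B=\tilde BH+\Delta W,\qquad I_r=H'H+W'\Delta W.\ } \tag{7}$$

Replacing $\hat B$ by $\hat BQ$ replaces $H$ by $HQ$. By the polar decomposition, we can choose $Q$ to make $H$ symmetric positive semidefinite. From now on $\hat B$ denotes this rotation, as Proposition 1 permits. Since $|s-1|\le|s^2-1|$ for each eigenvalue $s\ge0$ of $H$, we have $\|H-I_r\|\le\|W'\Delta W\|$.

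Now write $\hat B-\tilde B=\tilde B(H-I_r)+\Delta W$ and use (6). With $\Delta_0$ denoting column $0$ of $\Delta$, on $\mathcal G$,
$$\|\hat B-\tilde B\|\lesssim\|\Delta W\|,\qquad \|\hat b_0-\tilde b_0\|\lesssim N^{-1/2}\|\Delta W\|+\|W'\Delta_0\|. \tag{8}$$

**Step 2: the variances.** Let $d=\|\hat\Omega-\Omega\|$. Assumption D gives $d\lesssim\sqrt N$, and Lemma 1 gives $\|\Delta\|\le d+O_p(\delta\sqrt N)$. By (6) and (8),
$$\|\hat B-\tilde B\|\lesssim d/\sqrt N+O_p(\delta)=O_p(1). \tag{9}$$
Also $\|\tilde B-B\|=O_p(\delta)$, and the rows of $B$ are bounded. Hence $\max_i(\|\hat b_i\|+\|\tilde b_i\|)=O_p(1)$. Because $S_{ii}=\|\tilde b_i\|^2+\tilde\omega_i$, Lemma 2(b) yields
$$|\hat\omega_i-\omega_i|\le|\tilde\omega_i-\omega_i|+(\|\hat b_i\|+\|\tilde b_i\|)\,\|\hat b_i-\tilde b_i\|.$$
Taking Euclidean norms over $i$ and using (9), we get $d\le O_p(\delta)+O_p(N^{-1/2})\,d$. The coefficient of $d$ is below $1/2$ with probability tending to one. Therefore
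$$d=O_p(\delta),\qquad\|\hat B-B\|=O_p(\delta). \tag{10}$$

**Step 3: the identity again.** Since the rows of $B$ are bounded, (10) implies
$$\|\hat\Omega^{-1}\hat B-\Omega^{-1}B\|=O_p(\delta),\qquad\|V-B'\Omega^{-1}B\|=O_p(\delta\sqrt N). \tag{11}$$
The inverses of $V$ and $B'\Omega^{-1}B$ are $O_p(1/N)$, so they differ by $O_p(\delta N^{-3/2})$. For the nonrandom matrix $W^*=\Omega^{-1}B(B'\Omega^{-1}B)^{-1}$, it follows that
$$\|W-W^*\|=O_p(\delta/N). \tag{12}$$
The rows of $W^*$, and hence those of $W$, are uniformly $O_p(1/N)$. The diagonal part of $\Delta$ therefore contributes $\|(\tilde\Omega-\hat\Omega)W\|=O_p(\delta/N)$. Applying Lemma 1 to the columns of $W^*$, which have norm $O(N^{-1/2})$, we find
$$\begin{aligned}
\|\Delta W\|&\le\|RW^*\|+\|R\|\,\|W-W^*\|+O_p(\delta/N)=O_p(\delta/\sqrt N),\\
\|W'\Delta_0\|&\le\|W^{*\prime}R_0\|+\|R_0\|\,\|W-W^*\|+O_p(\delta/N)=O_p(\delta/N).
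\end{aligned}$$
Inserting these bounds in (8) completes the proof. ∎

## Appendix C: Proof of Theorem 1

We keep the rotation of Appendix B, and recover $\hat\beta$ and $\gamma$ from (1). Changing the sign of the first factor if necessary, assume $\beta>0$. Abbreviate $f_{T+1}$ to $f=(g,h')'$.

**Part (i).** By (1), Proposition 2 and differentiability of the norm at $\beta\ell_1$,
$$\hat\beta=\|\beta\ell_1+\xi_0\|+o_p(T^{-1/2})=\beta+\ell_1'\xi_0+o_p(T^{-1/2}). \tag{13}$$
Since $T^{-2}\sum_t\|f_t\|^4\le r\max_t\|f_t\|^2/T\to0$, Lyapunov's central limit theorem gives $\sqrt T\xi_0\xrightarrow{d}\mathcal N(0,\sigma_\varepsilon^2I_r)$. This proves (i).

**Part (ii).** Let $D=\hat\beta\hat g-\beta g=\gamma'(\Lambda f+e_{T+1}-\bar e)-b_0'f$. From (1), $\hat\Lambda'\gamma=\hat b_0-J^{-1}\hat b_0$. Hence, exactly,
$$D=f'(\hat b_0-b_0)+\gamma'e_{T+1}-f'J^{-1}\hat b_0-f'(\hat\Lambda-\Lambda)'\gamma-\gamma'\bar e. \tag{14}$$

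Let $\gamma^*=\Omega_e^{-1}\Lambda(N\Pi_N)^{-1}b_0$, a nonrandom vector whose entries are $O(1/N)$. As in (11), $\|J-N\Pi_N\|=O_p(\sqrt N)$, so $\|J^{-1}\|=O_p(1/N)$. The calculation leading to (12), together with $\hat b_0-b_0=O_p(T^{-1/2})$, then gives $\|\gamma-\gamma^*\|=O_p(1/N)$.

We may replace $\gamma$ by $\gamma^*$ in (14) at a cost of $O_p(1/N)$, because $\|\hat\Lambda-\Lambda\|$ and $\|\bar e\|$ are $O_p(1)$ and $e_{T+1}$ is independent of $\gamma$. Next, by Proposition 2 and Lemma 1, each of
$$\hat b_0-b_0-\xi_0,\qquad(\hat\Lambda-\tilde\Lambda)'\gamma^*,\qquad(\tilde\Lambda-\Lambda)'\gamma^*,\qquad\gamma^{*\prime}\bar e$$
is $O_p((NT)^{-1/2})=O_p(1/N)$. Thus
$$D=D^*+O_p(1/N),\qquad D^*=f'\xi_0+\gamma^{*\prime}e_{T+1}. \tag{15}$$
Combining this with (13),
$$\hat\beta(\hat g-g)=D-(\hat\beta-\beta)g=(0,h')\xi_0+\gamma^{*\prime}e_{T+1}+o_p(N^{-1/2}).$$

Since $v$ is bounded above and away from zero, it suffices to prove (ii) along subsequences on which $h$ and $\Pi_N$ converge. The two leading terms are independent. After multiplication by $\sqrt N$, their variances are $\delta^2\sigma_\varepsilon^2h'h$ and $\beta^2\ell_1'\Pi_N^{-1}\ell_1$. The first is asymptotically normal by the proof of (i). So is the second, by Lyapunov's theorem, because the entries of $\sqrt N\gamma^*$ are $O(N^{-1/2})$. Dividing by $\hat\beta\xrightarrow{p}\beta$ proves (ii).

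**Part (iii).** The forecast error is $\varepsilon_{T+1}-\bar\varepsilon-D$, so $\mathrm{MSFE}=\sigma_\varepsilon^2+\mathbb E(\bar\varepsilon+D)^2$. By IC1, $\bar\varepsilon$ and $\xi_0$ are uncorrelated. Hence
$$\mathbb E(\bar\varepsilon+D^*)^2=\frac{\sigma_\varepsilon^2}T+\frac{\sigma_\varepsilon^2}Tf'f+b_0'(\Lambda'\Omega_e^{-1}\Lambda)^{-1}b_0=O(1/N).$$
If $\alpha$ is known, $\bar\varepsilon$ and the first term are absent. In either case, by the Cauchy–Schwarz inequality, it suffices to show that $N\,\mathbb E(D-D^*)^2\to0$. We have (15), and $|\sqrt ND^*|_4\lesssim1$ by (3). It therefore remains to show that $ND^2\mathbf 1_{\mathcal G}$ is uniformly integrable and that $N\,\mathbb E[D^2\mathbf 1_{\mathcal G^c}]\to0$.

We first bound $\gamma$. From (1), $\|\gamma\|^2\le C\gamma'\hat\Omega_e\gamma\le C\hat b_0'J^{-1}\hat b_0$. Also $J\succeq I_r$, so
$$I_r+V=J+\hat b_0\hat b_0'/\hat\omega_0\preceq(1+C\|\hat b_0\|^2)J.$$
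With (4) and (5), this gives
$$\|\gamma\|^2\lesssim1+m\ \text{ always};\qquad \|J^{-1}\|\lesssim\frac{1+m}N\ \text{ and }\ \|\gamma\|^2\lesssim\frac{(1+m)^2}N\ \text{ on }\mathcal A. \tag{16}$$

*On $\mathcal G$.* By (4) and Assumption D, $\|\Delta_0\|\lesssim1+\|R_0\|$ and $\|\Delta\|\lesssim\sqrt N+\|R\|+\|\tilde\Omega-\Omega\|$. Substituting (6), (8) and (16) in (14),
$$\sqrt N|D|\lesssim1+\sqrt N\|\xi_0\|+\|\Xi\|+\|\bar U\|+\|R_0\|+\frac{\|R\|}{\sqrt N}+\sqrt N|\gamma'e_{T+1}|\mathbf 1_{\mathcal G}+\frac{\|\tilde\Omega-\Omega\|}{\sqrt N}.$$
The last term tends to zero in $L^2$. All the others are bounded in $L^4$, by Lemma 1 and by (3) applied to $e_{T+1}$ conditionally on the first $T$ observations. Hence $ND^2\mathbf 1_{\mathcal G}$ is uniformly integrable.

*Off $\mathcal G$.* The definition of $D$ gives
$$\mathbb E[D^2\mid Z_1,\dots,Z_T]\lesssim1+\|\gamma\|^2(N+\eta).$$
By (16), this is $\lesssim(1+m)^2\lesssim(m-\sigma_\varepsilon^2)^2$ on $\mathcal A\setminus\mathcal G$, and $\lesssim(1+m)\eta$ on $\mathcal A^c$.

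For the first event, $\sqrt T(m-\sigma_\varepsilon^2)$ converges in law to a normal variable with the same second moment. Its square is therefore uniformly integrable, and
$$\mathbb E\big[(m-\sigma_\varepsilon^2)^2\mathbf 1\{m>2\sigma_\varepsilon^2\}\big]=o(1/T).$$

For the second event, $\eta$ is independent of $m$ and is a sum of $N$ independent terms, so Lemma 1 gives $\operatorname{Var}\eta\lesssim N/T^2$. On $\mathcal A^c$ we have $\eta>cN\ge2\mathbb E\eta$, and hence $\eta\le4(\eta-\mathbb E\eta)^2/(cN)$. It follows that
$$\mathbb E[(1+m)\eta\mathbf 1_{\mathcal A^c}]\lesssim T^{-2}.$$

Both contributions are $o(1/N)$ because $N=O(T)$. This proves (iii). ∎
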